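# A size-independent converse to diagonal dominance for octonion-valued neural networks with asynchronous delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal dominance guarantees the stability of octonion-valued neural networks (OVNNs) under unbounded, asynchronous, time-varying delays. For real weights it is also essentially necessary, but the classical argument does not extend to octonions. We prove a converse for OVNNs in which every connection has its own delay. The activations are continuously differentiable with bounded derivative, and satisfy a conditioning assumption that is automatic in the componentwise case. If the equilibria are Lyapunov stable for all inputs and all constant delays, then the network is diagonally dominant up to a constant independent of its size, graph and weights. Dividing the weights by such a constant therefore gives global stability under unbounded time-varying delays. For linear activations, the same bound constrains the gains of a standard finite-time controller. The proof rests on a new Perron–Frobenius inequality for block matrices.

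The general constant is explicit but very large. For large, fully connected linear networks with comparable weights it is below $3.15$, and for uniformly random unit weights the exact asymptotic factor is $35/16$. For Clifford algebras with at least six generators, no such constant exists.

## 1. Introduction

Neural networks with complex or quaternion states treat several real signals as one quantity. Popa [1] extended this construction to the octonions, the largest normed division algebra. The stability of delayed OVNNs was then studied through linear matrix inequalities, for example in [2].

For unbounded delays, Chen and Wang [3] introduced $\mu$-stability. Wang and Liu [4] applied it to OVNNs with asynchronous delays and also designed finite-time controllers. Their criteria are of diagonal dominance type: the decay of each neuron must outweigh the total size of its connections. The intrinsic stability of Reber and Webb [5] is a discrete-time condition of the same kind. Such conditions discard the directions of the weights. It is natural to ask whether they are nearly necessary, or whether noncommutative cancellation lets a large network tolerate far stronger connections.

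For real weights the answer is classical. By Lewis and Anderson [6], Hofbauer and So [7] and Campbell [8], stability for all constant connection delays forces weak diagonal dominance. At a fixed frequency a delay is an arbitrary scalar phase, so the delays can make every weight positive. An octonion weight, however, acts as a scaled rotation of $\mathbb R^8$, which no scalar phase can undo. Keeping only one cycle of the network avoids this problem, but loses a factor equal to the maximal in-degree.

For general matrix weights, delay-independent stability is described by a structured singular value [9]. This gives no size-independent bound, since the ratio between that quantity's standard upper bound and its true value is unbounded in general [10]. We know of no earlier size-independent converse, even for quaternions.

This paper makes three contributions.

(1) *A Perron–Frobenius inequality for block matrices.* Suppose that each block is a multiple of an $m\times m$ unitary matrix. Then scalar phases can be placed on the blocks so that the spectral radius is at least $1/C_m$ times that of the matrix of block norms. The constant depends only on $m$. Theorem 1 also covers arbitrary blocks, with a correction for their conditioning.

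(2) *Necessity of diagonal dominance.* For OVNNs with independently delayed connections and activations satisfying Assumption 1, local stability for all inputs and constant delays forces diagonal dominance up to a size-independent constant. For linear activations we also obtain a necessary condition on finite-time control gains.

(3) *The role of the algebra.* The constant cannot be $1$: for octonions it is at least $35/16$. Wang and Liu close by asking about Clifford-valued networks. We show that the converse fails completely for Clifford algebras with six or more generators.

Section 2 presents the model. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

**Notation 1.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\rho(\cdot)$ the spectral radius.

**Notation 2.** For $B\in\mathbb C^{m\times m}$, put
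$$\langle B\rangle=|\det B|^{2/m}/\|B\|,\qquad \langle0\rangle=0.$$
If $B$ is a multiple of a unitary matrix, then $\langle B\rangle=\|B\|$.

## 2. Problem model and preliminaries

Identify $\mathbb O$ with $\mathbb R^8$ through its basis $e_0,\dots,e_7$, and let $M_b$ be the matrix of $x\mapsto bx$. Since $|bx|=|b||x|$, this matrix is $|b|$ times an orthogonal matrix.

We study the OVNN
$$\dot w_p(t)=-d_pw_p(t)+\sum_{q=1}^n b_{pq}\,g_q\big(w_q(t-\tau_{pq}(t))\big)+I_p,\qquad p=1,\dots,n,\tag{1}$$
where $d_p>0$, $b_{pq},I_p\in\mathbb O$, and initial functions are continuous. This is the model of [4] without its undelayed coupling term; see Remark 2.

**Assumption 1.** Each $g_q:\mathbb R^8\to\mathbb R^8$ is $C^1$, and $\delta_q=\sup_x\|g_q'(x)\|$ is finite. There is $\chi\ge1$ such that $\sup_x\langle g_q'(x)\rangle\ge\delta_q/\chi$ for all $q$.

A componentwise activation $g_q(w)=\sum_\ell\phi_q(w^\ell)e_\ell$, with $\phi_q'$ continuous and bounded, has $\chi=1$. Indeed, its Jacobian is scalar wherever all coordinates agree.

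**Assumption 2.** The delays are measurable and $0\le\tau_{pq}(t)\le\tau(t)$, where $\tau$ is continuous and $t-\tau(t)\to\infty$.

**Assumption 3.** The function $\mu$ is positive, nondecreasing, unbounded and $C^1$. As $t\to\infty$, the ratios $\dot\mu(t)/\mu(t)$ and $\mu(t)/\mu(t-\tau(t))$ have finite limits $\alpha$ and $1+\beta$.

**Definition 1** ([3])**.** An equilibrium $Z^*$ is *globally $\mu$-stable* if every solution satisfies $|w(t)-Z^*|=O(1/\mu(t))$.

**Definition 2.** Network (1) is *absolutely stable* if, for every input and all constant delays $\tau_{pq}\ge0$, every equilibrium is Lyapunov stable. The activations are held fixed. The network is *diagonally dominant* if $\rho(\Gamma)<1$, where
$$\Gamma=\big(|b_{pq}|\,\delta_q/d_p\big)_{p,q}.$$

**Definition 3.** For an $n\times n$ array $\mathcal B=(B_{pq})$ of complex $m\times m$ blocks, put $\mathcal B(z)=(z_{pq}B_{pq})$. Its *phase radius* is
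$$\rho_*(\mathcal B)=\max\{\rho(\mathcal B(z)):z_{pq}\in\mathbb C,\ |z_{pq}|\le1\}.$$

The next two lemmas are standard; compare [9] and [3, 4], respectively. Short proofs are included in Appendices B and C.

**Lemma 1.** Consider $\dot y_p(t)=d_p\big(-y_p(t)+\sum_qB_{pq}y_q(t-\tau_{pq})\big)$ with real blocks. If $\rho_*(\mathcal B)<1$, it is exponentially stable for all constant delays. If $\rho_*(\mathcal B)>1$, then for some constant delays it has a characteristic root with positive real part.

**Lemma 2.** Under Assumptions 1 and 2, a diagonally dominant network has a unique equilibrium, which is globally asymptotically stable. If Assumption 3 also holds, the equilibrium is globally $\mu^\varepsilon$-stable for some $\varepsilon>0$.

## 3. Main results

### 3.1. A Perron–Frobenius inequality for block matrices

**Theorem 1.** Let $C_m=(8m)^{59}$. For every $n$ and every $n\times n$ array $\mathcal B$ of complex $m\times m$ blocks,
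$$C_m^{-1}\,\rho\big((\langle B_{pq}\rangle)_{p,q}\big)\ \le\ \rho_*(\mathcal B)\ \le\ \rho\big((\|B_{pq}\|)_{p,q}\big).\tag{2}$$

The upper bound is the classical norm comparison, and the lower bound is proved in Appendix A. When the blocks are multiples of unitary matrices, the two outer spectral radii coincide.

The proof first finds, in any weighted digraph, a cyclic chain of disjoint bundles of paths that retains the spectral radius up to a constant factor. It then chooses multipliers that give each bundle a large determinant. Determinants multiply around the chain and force a large eigenvalue.

From now on, $C=C_8$.

### 3.2. Necessity of diagonal dominance and $\mu$-stability

**Theorem 2.** Suppose that Assumption 1 holds.

(i) If an equilibrium $Z^*=(z_1^*,\dots,z_n^*)$ of (1) is Lyapunov stable for all constant delays, then
$$\rho\Big(\big(|b_{pq}|\,\langle g_q'(z_q^*)\rangle/d_p\big)_{p,q}\Big)\le C.$$

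(ii) If (1) is absolutely stable, then $\rho(\Gamma)\le\chi C$.

Appendix B contains the proof. Together with Lemma 2, the theorem connects local stability under constant delays with global stability under unbounded ones.

**Corollary 1.** Let (1) satisfy Assumption 1 and be absolutely stable. Divide all its weights by $2\chi C$. For every input, the resulting network has a unique equilibrium, which is globally asymptotically stable for all delays satisfying Assumption 2. Under Assumption 3, it is globally $\mu^\varepsilon$-stable for some $\varepsilon>0$.

**Remark 1.** For (1) with nondecreasing componentwise activations, the $8n$ inequalities of [4, Corollary 1] hold whenever $\sqrt8\,\rho(\Gamma)<1$. To see this, give the eight components of each neuron equal scaling and use $\sum_\ell|b^\ell|\le\sqrt8\,|b|$. Hence every absolutely stable network in this class satisfies those inequalities after its weights are divided by $3C$. No criterion valid for all inputs and delays can improve on them by a factor that grows without bound with $n$.

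**Remark 2.** Connections that are never delayed admit no such bound. For example, $\dot w=-w+Aw$ is stable for every real skew-symmetric $A$.

**Remark 3.** The only property of $\mathbb O$ used in Theorem 2 is $|bx|=|b||x|$. The theorem therefore holds for quaternion-valued networks, with $C_4$ in place of $C$.

### 3.3. Finite-time control

Fix a target $\hat Z=(\hat z_1,\dots,\hat z_n)$, and put
$$\hat w_p=w_p-\hat z_p,\qquad \hat I_p=I_p-d_p\hat z_p+\sum_qb_{pq}g_q(\hat z_q).$$
Add to (1) the controller of [4], with one pair of gains $\kappa_p,\hat\kappa_p\ge0$ per neuron:
$$U_p^\ell=-\operatorname{sign}(\hat w_p^\ell)\big(\kappa_p|\hat w_p^\ell|+\hat\kappa_p\big).$$
Solutions are understood in Filippov's sense. Let $\Gamma_\kappa=\big(|b_{pq}|\delta_q/(d_p+\kappa_p)\big)_{p,q}$.

**Theorem 3.**

(i) Under Assumptions 1 and 2, if $\rho(\Gamma_\kappa)<1$ and $\hat\kappa_p>|\hat I_p|$ for all $p$, then every solution equals $\hat Z$ after a finite time.

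(ii) Let $g_q(w)=\delta_qw$. If, for all constant delays, every solution equals $\hat Z$ after a finite time, then $\rho(\Gamma_\kappa)\le C$, whatever the gains $\hat\kappa_p$.

Part (i) is a Euclidean version of the two-phase argument in [4], and part (ii) is the new converse. Both are proved in Appendix C.

## 4. Examples

### 4.1. Dense and random OVNNs

Take $g_q(w)=w$ and $d_p=d$, and write
$$d_{\rm dom}=\rho\big((|b_{pq}|)\big),\qquad d_*=\rho_*\big((M_{b_{pq}})\big).$$
The network is diagonally dominant when $d>d_{\rm dom}$. By Lemma 1, $d_*$ is the threshold for stability under all constant delays.

**Proposition 1.**

(i) Fix $H\ge1$. Uniformly over networks with $1\le|b_{pq}|\le H$ for all $p,q$,
$$d_{\rm dom}/d_*\le 6435/2048+o(1)\qquad(n\to\infty).$$

(ii) If the $b_{pq}$ are independent and uniform on the unit sphere of $\mathbb O$, then $d_{\rm dom}/d_*\to35/16$ in probability.

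Thus the exact real criterion of [7, 8] does not carry over to octonions, and the best constant in Theorem 2 is at least $35/16$.

### 4.2. A Clifford-valued network

Every real Clifford algebra $Cl_{r,s}$ with $r+s\ge6$ contains $\mathbb R^{8\times8}$ or $\mathbb H^{4\times4}$. It therefore contains a copy of $\mathbb R^{3\times3}$, not necessarily with the same unit. In this copy take
$$X=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&0&0\\1&0&0\\0&-1&0\end{pmatrix},$$
and consider the three-neuron network
$$\begin{aligned}\dot w_1&=-w_1+hXw_2(t-\tau_{12})+hYw_3(t-\tau_{13}),\\ \dot w_j&=-w_j+w_1(t-\tau_{j1}),\qquad j=2,3.\end{aligned}\tag{3}$$

**Proposition 2.** Network (3) is exponentially stable for all constant delays, and remains so after all its weights are multiplied by any positive number. For large $h$, it has unbounded solutions under some bounded time-varying delays.

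So Corollary 1 has no analogue over these algebras. Both propositions are proved in Appendix D.

## 5. Conclusion

For OVNNs with independently delayed connections and activations satisfying Assumption 1, three properties agree up to a rescaling of the weights that depends only on $\chi$: absolute stability for constant delays, global stability for all inputs under unbounded time-varying delays, and diagonal dominance. Noncommutativity enlarges the constant-delay stability region, but only by a bounded factor. Over large Clifford algebras no such bound holds.

Our general constant is far too large for numerical use, and its optimal value remains open.

## Appendix A: Proof of Theorem 1

### A.1. A chain of disjoint bundles

Let $R$ be a nonnegative $n\times n$ matrix. A *walk* $\omega=(\omega_0,\dots,\omega_\ell)$ has length $|\omega|=\ell$, weight $R(\omega)=\prod_jR_{\omega_{j-1}\omega_j}$, and interior nodes $\omega_1,\dots,\omega_{\ell-1}$. A *route* is a walk of length at least $2$ whose interior nodes are distinct and differ from its endpoints. The two endpoints may coincide.

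**Lemma 3.** Let $1\le m\le N$, $K=2^{154}m^2N^{18}$ and $\rho(R)>1$. Suppose that some $m$-tuples of routes are called *good*, and that any $N$ routes of positive weight with common endpoints have a good subsequence of length $m$.

Then there are distinct nodes $s_1,\dots,s_k$, with $k\ge1$ and $s_{k+1}=s_1$, a set of *long* indices $i$, and node sets $S_{i1},\dots,S_{im}$ for each long $i$, with the following properties. All the sets $S_{ia}$ are pairwise disjoint and avoid $s_1,\dots,s_k$, and
$$\prod_{i=1}^kW_i\ge1.$$
Here $W_i=(KR_{s_is_{i+1}})^m$ if $i$ is not long. If $i$ is long,
$$W_i=\sum_{(\gamma_1,\dots,\gamma_m)}\ \prod_{a=1}^mK^{|\gamma_a|}R(\gamma_a),$$
summed over good tuples in which $\gamma_a$ runs from $s_i$ to $s_{i+1}$ with interior in $S_{ia}$.

The lemma is a weighted, cyclic relative of Mader's theorem on disjoint paths in digraphs of large out-degree [11]. The use of an extremal core to obtain a well-spread distribution is borrowed from work on sunflowers [12].

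We use the Lovász local lemma [13, Lemma 5.1.1] in the following form. Suppose that finitely many events have dependency graph $\sim$, and that $\mathbf P(E)\le x_E\prod_{E'\sim E}(1-x_{E'})$ with $0\le x_E<1$. Then none of them occurs with probability at least $\prod_E(1-x_E)$.

*Proof of Lemma 3.* Put $A=(128N)^4$.

**Step 1: An extremal frame.** A *frame* is a cyclic sequence of nodes $s_1,\dots,s_k$, called junctions, together with integers $\ell_i\ge1$. Junctions may repeat. Link $i$ joins $s_i$ to $s_{i+1}$ and has length $\ell_i$. The frame has length $L=\sum_i\ell_i$ and *score*
$$AL^{12}\prod_{i=1}^kA\ell_i^4r_i,\qquad r_i=(R^{\ell_i})_{s_is_{i+1}}.$$

Since $\limsup_L(\operatorname{tr}R^L)^{1/L}=\rho(R)>1$, some frame has score at least $1$. Let $L$ be the least length of such a frame, and fix a frame of maximal score among those of length $L$. Call $i$ long if $\ell_i\ge2$.

Every shorter frame has score below $1$. Frames with one junction therefore give
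$$(R^j)_{pp}\le A^{-2}j^{-16}\qquad(1\le j<L).\tag{4}$$
Using $x\le2^x$ and $k+1\le2L$, we also have
$$\prod_ir_i\ge(2^{16}A^2)^{-L}.\tag{5}$$

Lay the frame out on the circle of times $\mathbb Z/L\mathbb Z$, and let $U_i$ be the set of interior times of link $i$. Let $\mathbf P_i$ be the law $R(\omega)/r_i$ on walks of length $\ell_i$ from $s_i$ to $s_{i+1}$. For the $j$-th time $u$ of $U_i$, put
$$\pi_u(p)=\mathbf P_i(\omega_j=p)=\frac{(R^j)_{s_ip}(R^{\ell_i-j})_{ps_{i+1}}}{r_i},\qquad \epsilon_u=\frac1A\Big(\frac1j+\frac1{\ell_i-j}\Big)^4.$$
At a junction time, let $\pi_u$ be the point mass at that junction. If distinct times $u,v$ cut the circle into arcs of lengths $L_1,L_2$, put
$$\theta_{uv}=\frac1A\Big(\frac1{L_1}+\frac1{L_2}\Big)^{12}\le\frac{2^{12}}{A\operatorname{dist}(u,v)^{12}}.$$
Then $\epsilon_u<1$ and $\theta_{uv}<1$. Since $\sum_{0<j<\ell}(1/j+1/(\ell-j))^2<7$,
$$\sum_{u\in U_i}\sqrt{\epsilon_u}\le7A^{-1/2},\qquad\sum_{v\ne u}\sqrt{\theta_{uv}}\le131A^{-1/2}.\tag{6}$$

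**Step 2: Collisions are rare.** Inserting $p$ as a junction at time $u\in U_i$ multiplies the score by $\pi_u(p)/\epsilon_u$. By maximality, $\pi_u(p)\le\epsilon_u$.

Suppose that a frame of length $L$ has the same junction at two times $u\ne v$. It splits there into two shorter frames, and the product of their scores is its score divided by $\theta_{uv}$. Its score is therefore below $\theta_{uv}$.

It follows that our junctions are distinct. It also follows, on inserting $p$ at $u$ and, if necessary, at $v$, that
$$\pi_u(p)\pi_v(p)\le\epsilon_u\theta_{uv}\qquad(u\in U_i,\ v\notin U_i).$$
Let $\Omega_{uv}=\sum_p\sqrt{\pi_u(p)\pi_v(p)}\le1$. For $u\in U_i$, the sum $\sum_p\pi_u(p)\pi_v(p)$ is thus at most $\sqrt{\epsilon_u\theta_{uv}}$ if $v\notin U_i$, and at most $\sqrt{\epsilon_u\epsilon_v}$ if $v\in U_i$. By (6),
$$\sum_{u\in U_i}\ \sum_{v\in\mathbb Z/L\mathbb Z}\ \sum_p\pi_u(p)\pi_v(p)\le2^{10}/A.\tag{7}$$

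**Step 3: Different links overlap little.** Let $u$ be the $j$-th time of $U_i$ and $v$ the $j'$-th time of $U_{i'}$, where $i'\ne i$. Replace links $i$ and $i'$ by

- a link from $s_{i'}$ to $s_{i+1}$ of length $\lambda=j'+\ell_i-j$, and
- a link from $s_i$ to $s_{i'+1}$ of length $\lambda'=j+\ell_{i'}-j'$.

This produces two frames, whose lengths are the two arcs between $u$ and $v$. By Cauchy–Schwarz,
$$(R^\lambda)_{s_{i'}s_{i+1}}(R^{\lambda'})_{s_is_{i'+1}}\ge r_ir_{i'}\Omega_{uv}^2.$$
The product of the two scores is therefore at least $\Omega_{uv}^2\,\theta_{uv}^{-1}\big(\lambda\lambda'/(\ell_i\ell_{i'})\big)^4$, and it is below $1$.

Since $\lambda,\lambda'\ge2$, we have $\lambda\lambda'\ge\lambda+\lambda'\ge\ell_{i'}$. Hence $\Omega_{uv}^2\le\ell_i^4\theta_{uv}$, and
$$\Omega_{uv}\le\Omega_{uv}^{1/2}\le8A^{-1/4}\ell_i\operatorname{dist}(u,v)^{-3}.$$

Put $h_i=\sum_{u\in U_i}\pi_u$ and $h=\sum_ih_i$. At most $2\Delta$ pairs $u\in U_i$, $v\notin U_i$ lie at distance $\Delta$. Using $\log(1+x)\le\sqrt x$, we obtain
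$$\sum_{p:\,h_i(p)>0}h_i(p)\log\frac{h(p)}{h_i(p)}\le\sum_{u\in U_i}\sum_{i'\ne i}\sum_{v\in U_{i'}}\Omega_{uv}\le27A^{-1/4}\ell_i.\tag{8}$$

**Step 4: Erasing loops.** Fix a long link and write $\ell=\ell_i$. Given a walk in this link, start at $\omega_1$, jump to the last interior visit to that node, take one step, and repeat. The result $\gamma$ has the same endpoints and distinct interior nodes.

The walk is recovered by inserting one closed walk, possibly trivial, at each interior node of $\gamma$. By (4), $\sum_{0\le j<L}(R^j)_{pp}\le2$. Hence
$$\mathbf P_i(\text{the erasure equals }\gamma)\le2^{\ell}R(\gamma)/r_i.\tag{9}$$

Shortening link $i$ by $\Delta$, where $0<\Delta<\ell$, gives a score below $1$. Since $L\ge\ell$, this implies
$$(R^{\ell-\Delta})_{s_is_{i+1}}\le r_i\big(\ell/(\ell-\Delta)\big)^{16}.$$
Together with (4), this gives, for interior positions $j$ and $j+\Delta$,
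$$\mathbf P_i(\omega_j=\omega_{j+\Delta})\le A^{-2}\Big(\frac1\Delta+\frac1{\ell-\Delta}\Big)^{16}.$$
The expected number of erased steps is therefore at most
$$A^{-2}\sum_{0<\Delta<\ell}\Delta(\ell-\Delta)\Big(\frac1\Delta+\frac1{\ell-\Delta}\Big)^{16}\le2^{16}A^{-2}\ell.$$
By Markov's inequality,
$$\mathbf P_i(|\gamma|<\ell/2)\le2^{17}A^{-2}.\tag{10}$$

**Step 5: Sampling disjoint routes.** For each long $i$, sample $N$ independent walks from $\mathbf P_i$, and consider three conditions:

- (a) their interiors are pairwise disjoint and avoid all junctions;
- (b) each erasure has length at least $\ell_i/2$;
- (c) the sum of $\log(h/h_i)$ over all their interior visits is at most $\ell_i$.

By (7), (10) and (8), these fail with probabilities at most $2^{10}N^2/A$, $2^{17}N/A^2$ and $27/128$, respectively. All three therefore hold with probability at least $1/2$.

Condition on this event. The erasures are then routes, and we select a good subsequence of them by a fixed rule. Let $\nu_i$ be its law. By (9),
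$$\nu_i(\gamma_1,\dots,\gamma_m)\le2N^m2^{m\ell_i}r_i^{-m}\prod_aR(\gamma_a).\tag{11}$$

Do this independently for all long links. Let $E_{ii'}$ be the event that the tuples of two different links $i,i'$ share an interior node. Each conditioning multiplies probabilities by at most $2$, so (7) gives
$$\sum_{i'\ne i}\mathbf P(E_{ii'})\le2^{12}N^2/A\le1/8.$$
Join two events when they involve a common link, and take $x_E=2\mathbf P(E)$. The numbers $x_{E'}$ over the neighbors of any event sum to at most $1/2$, so the local lemma applies. If there are $k'$ long links, all selected interiors are disjoint with probability at least $2^{-k'}$.

**Step 6: Allocating the nodes.** Independently, place each non-junction node $p$ with $h(p)>0$ in exactly one set $S_{ia}$, chosen with probability $h_i(p)/(m\,h(p))$. Given tuples with disjoint interiors, condition (c) shows that every route has its interior in its own set with probability at least $\prod_{i\text{ long}}m^{-m\ell_i}e^{-\ell_i}$.

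Let $\mathcal T_i$ consist of the tuples in the support of $\nu_i$ whose $a$-th route has interior in $S_{ia}$ for every $a$. By averaging, some allocation satisfies
$$\prod_{i\text{ long}}\nu_i(\mathcal T_i)\ge\prod_{i\text{ long}}\tfrac12m^{-m\ell_i}e^{-\ell_i}.$$
Put $\Sigma_i=\sum_{\mathcal T_i}\prod_aR(\gamma_a)$ for long $i$, and $\Sigma_i=r_i^m$ otherwise. By (11) and (5),
$$\prod_i\Sigma_i\ge(32mN)^{-mL}\prod_ir_i^m\ge(2^{21}mNA^2)^{-mL}=K^{-mL/2}.$$
By (b), $W_i\ge K^{m\ell_i/2}\Sigma_i$ for long $i$, and the same inequality is immediate for the other indices. Hence $\prod_iW_i\ge1$. ∎

### A.2. The determinant of a bundle

Let $D$ be the mixed discriminant of $m$ matrices of size $m$:
$$m!\,D(X_1,\dots,X_m)=\sum_{\sigma,\sigma'}\operatorname{sgn}(\sigma\sigma')\prod_a(X_a)_{\sigma(a)\sigma'(a)},\tag{12}$$
where $\sigma,\sigma'$ range over permutations. It is multilinear, and $D(X,\dots,X)=\det X$. The quantity (12) is the coefficient of $x_1\cdots x_m$ in $\det\sum_ax_aX_a$.

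**Lemma 4.** Any $m^3+1$ invertible $m\times m$ matrices have a subsequence $X_1,\dots,X_m$ with
$$|D(X_1,\dots,X_m)|\ge m^{-2m}\prod_a|\det X_a|^{1/m}.\tag{13}$$

*Proof.* Normalize all determinants to have modulus $1$. Regard the matrices as vectors, choose among them a basis of their span of maximal volume, and remove it. Do this $m$ times. At most $m^3$ matrices are removed, so some matrix $X$ remains.

By Cramer's rule, $X$ is a combination of each removed basis with coefficients of modulus at most $1$. Expand the $a$-th argument of $D(X,\dots,X)$ in the $a$-th basis. There are at most $m^{2m}$ terms, and their sum has modulus $1$. One of them gives (13). ∎

Assume now that $\rho_*(\mathcal B)<1$. For a walk $\omega$, let $B_\omega=B_{\omega_0\omega_1}\cdots B_{\omega_{\ell-1}\omega_\ell}$. Define $\hat B_\omega$ in the same way from $\hat B_{pq}=B_{pq}/\|B_{pq}\|$, with $\hat B_{pq}=0$ for a zero block.

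For nodes $s,s'$ outside a set $S$, put
$$T_S(z)=\mathcal B(z)_{sS}\big(\mathrm{Id}-\mathcal B(z)_{SS}\big)^{-1}\mathcal B(z)_{Ss'}.$$
Setting the other variables to zero shows that $\rho(\mathcal B(z)_{SS})\le\rho_*(\mathcal B)<1$. By compactness, the Neumann series converges uniformly for $|z_{pq}|\le1$. It expresses $T_S$ as a sum over walks from $s$ to $s'$ with nonempty interior in $S$.

**Lemma 5.** Let $S_1,\dots,S_m$ be disjoint and avoid $s,s'$. Then
$$\max_z\Big|\det\sum_aT_{S_a}(z)\Big|\ge\sum_{\gamma_1,\dots,\gamma_m}\overline{D(\hat B_{\gamma_1},\dots,\hat B_{\gamma_m})}\,D(B_{\gamma_1},\dots,B_{\gamma_m})\prod_a(2m)^{1-|\gamma_a|},\tag{14}$$
where $\gamma_a$ ranges over routes from $s$ to $s'$ with interior in $S_a$. Every term on the right is nonnegative.

*Proof.* Nonnegativity holds because $\hat B_\gamma$ is a nonnegative multiple of $B_\gamma$. Call the left side $Q$.

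The matrices $T_{S_a}$ depend on disjoint sets of variables. Each can be multiplied by an arbitrary phase through its variables in row $s$. Cauchy's coefficient estimate therefore gives
$$m!\,|D(X_1,\dots,X_m)|\le Q\tag{15}$$
whenever each $X_a$ is a value of $T_{S_a}$. By multilinearity, (15) also holds when each $X_a$ is an average of such values.

Fix $a$ and indices $c,c'\in\{1,\dots,m\}$. For each $p\in S_a$, independently choose a uniform index $c_p$ and a phase $x_p=e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/2\pi$. Then $\mathbf Ex_p=1/2$ and $\mathbf Ex_p^j=0$ for $j\ge2$. For $p,q\in S_a$, set
$$z_{sq}=\overline{(\hat B_{sq})_{cc_q}},\qquad z_{pq}=x_p\overline{(\hat B_{pq})_{c_pc_q}},\qquad z_{ps'}=x_p\overline{(\hat B_{ps'})_{c_pc'}}.$$
These numbers have modulus at most $1$.

Averaging over the phases removes every walk that repeats an interior node. Averaging over the indices then performs matrix multiplication along each route. Thus the mean of $T_{S_a}$ is
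$$X_a^{cc'}=\sum_{\gamma_a}(2m)^{1-|\gamma_a|}\,\overline{(\hat B_{\gamma_a})_{cc'}}\,B_{\gamma_a}.$$
By (12), the sum
$$\sum_{\sigma,\sigma'}\operatorname{sgn}(\sigma\sigma')\,D\big(X_1^{\sigma(1)\sigma'(1)},\dots,X_m^{\sigma(m)\sigma'(m)}\big)$$
equals $m!$ times the right side of (14). By (15), its modulus is at most $m!\,Q$. ∎

### A.3. Completion of the proof

Take $N=m^3+1$ and $K$ as in Lemma 3. Then $2m^3K\le2^{173}m^{59}\le C_m$. Put
$$R_{pq}=\langle B_{pq}\rangle/(2m^3K).$$
By homogeneity, it suffices to show that $\rho_*(\mathcal B)<1$ implies $\rho(R)\le1$.

Suppose instead that $\rho_*(\mathcal B)<1$ and $\rho(R)>1$. Call a tuple of routes of positive weight good if the invertible matrices $B_{\gamma_a}$ satisfy (13). By Lemma 4, Lemma 3 applies.

For long $i$, let $T_i=\sum_aT_{S_{ia}}$, with endpoints $s_i,s_{i+1}$. Otherwise let $T_i=z_{s_is_{i+1}}B_{s_is_{i+1}}$. Set to zero all variables that do not occur in these definitions.

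For long $i$, a good tuple contributes to (14) at least
$$\prod_a\Big(m^{-4}(2m)^{1-|\gamma_a|}\prod_{(p,q)\in\gamma_a}\langle B_{pq}\rangle\Big)\ge\prod_aK^{|\gamma_a|}R(\gamma_a),$$
where we used $|\gamma_a|\ge2$. Hence $\max_z|\det T_i|\ge W_i$. The same holds for the other indices, since $|\det B|\ge\langle B\rangle^m$.

The $T_i$ depend on disjoint sets of variables, so some $z$ gives
$$|\det(T_1\cdots T_k)|\ge\prod_iW_i\ge1.$$
The product $T_1\cdots T_k$ then has an eigenvalue $\lambda$ with $|\lambda|\ge1$. Divide the variables in row $s_1$ by $\lambda$. They remain in the unit disc, and now $T_1\cdots T_k\,y=y$ for some $y\ne0$.

Define a block vector by
$$y_{s_i}=T_i\cdots T_k\,y,\qquad y_S=\big(\mathrm{Id}-\mathcal B(z)_{SS}\big)^{-1}\mathcal B(z)_{Ss_{i+1}}y_{s_{i+1}}\quad(S=S_{ia}),$$
and by zero elsewhere. It is a nonzero fixed vector of $\mathcal B(z)$, which contradicts $\rho_*(\mathcal B)<1$. ∎

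## Appendix B: Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* The characteristic roots with $\operatorname{Re}s\ge0$ are the zeros of
$$\Phi(s)=\det\big(\mathrm{Id}-\mathcal B(z(s))\big),\qquad z_{pq}(s)=\frac{d_p\,e^{-s\tau_{pq}}}{s+d_p}.$$
In this half-plane $|z_{pq}(s)|\le1$, which proves the first claim.

Let $\rho_*(\mathcal B)>1$. The spectral radius of a holomorphic matrix function is subharmonic [14], so its maximum is attained at some $z^0$ with all $|z^0_{pq}|=1$. For small $\eta>0$, put $z^1_{pq}=z^0_{pq}d_p/(\mathrm i\eta+d_p)$. Then $\mathcal B(z^1)$ still has an eigenvalue $\lambda$ with $|\lambda|>1$.

Choose $\sigma_{pq}\ge0$ with $e^{-\mathrm i\eta\sigma_{pq}}=z^0_{pq}$, and let $\tau_{pq}=T+\sigma_{pq}$ with $T\in(2\pi/\eta)\mathbb N$. As $T\to\infty$,
$$\Phi(\mathrm i\eta+\zeta/T)\to\det\big(\mathrm{Id}-e^{-\zeta}\mathcal B(z^1)\big)$$
locally uniformly in $\zeta$. The limit is not identically zero, and it vanishes at $\zeta=\log\lambda$. Hurwitz's theorem gives a root with positive real part for large $T$. ∎

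*Proof of Theorem 2.* The linearization at $Z^*$ has blocks $B_{pq}=d_p^{-1}M_{b_{pq}}g_q'(z_q^*)$, for which
$$\langle B_{pq}\rangle=|b_{pq}|\,\langle g_q'(z_q^*)\rangle/d_p.$$
An equilibrium of a $C^1$ retarded equation is unstable if its linearization has a root with positive real part [15]. Lemma 1 therefore gives $\rho_*(\mathcal B)\le1$, and Theorem 1 gives (i).

For (ii), choose $z_q^*$ with $\langle g_q'(z_q^*)\rangle\ge(1-\varepsilon)\delta_q/\chi$, and choose the input that makes $Z^*$ an equilibrium. By (i), $(1-\varepsilon)\rho(\Gamma)\le\chi C$. Let $\varepsilon\to0$. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Choose $\xi>0$ and $\vartheta<1$ with $\Gamma\xi\le\vartheta\xi$. The equilibrium equation is a contraction in the norm $\max_p|w_p|/\xi_p$, so it has a unique solution $Z^*$.

Put $y=w-Z^*$, $V=\max_p|y_p|/\xi_p$ and $\bar V(t)=\max_{[t-\tau(t),t]}V$. Almost everywhere,
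$$\tfrac d{dt}|y_p|\le d_p\big(-|y_p|+\vartheta\xi_p\bar V\big).\tag{16}$$
Thus $V$ never exceeds its initial supremum, and $\limsup V\le\vartheta\limsup V$. Hence $V\to0$.

Now choose $\varepsilon>0$ with $\varepsilon\alpha/d_p+\vartheta(1+\beta)^\varepsilon<1$ for all $p$. For large $t$, (16) shows that $\mu^\varepsilon|y_p|/\xi_p$ decreases whenever it is sufficiently close to the running maximum of $\mu^\varepsilon V$. That maximum therefore stays bounded. ∎

*Proof of Theorem 3.* (i) Choose $\xi,\vartheta$ as above for $\Gamma_\kappa$, and let $y=\hat w$. Since $\sum_\ell|y_p^\ell|\ge|y_p|$, almost everywhere on $\{y_p\ne0\}$ we have
$$\tfrac d{dt}|y_p|\le(d_p+\kappa_p)\big(-|y_p|+\vartheta\xi_p\bar V\big)-(\hat\kappa_p-|\hat I_p|).$$
On $\{y_p=0\}$ the derivative vanishes almost everywhere. As in Lemma 2, $\bar V\to0$. The right side is then eventually bounded above by a negative constant, so $y_p$ reaches zero and stays there.

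(ii) The closed loop has the form $\dot y=\sum_jA_jy(t-\tau_j)+f(t)$, where $f$ is bounded independently of the solution. If $\rho(\Gamma_\kappa)>C$, Theorem 1 and Lemma 1 give constant delays, a root $s$ with $\operatorname{Re}s>0$, and a row vector $\psi\ne0$ with $s\psi=\sum_j\psi A_je^{-s\tau_j}$. The function
$$c(t)=\psi y(t)+\sum_j\psi A_j\int_{t-\tau_j}^te^{s(t-\tau_j-u)}y(u)\,du$$
satisfies $\dot c=sc+\psi f$. A suitable initial function makes $|c(0)|$ arbitrarily large. Then $c$, and hence $y$, is unbounded, which is a contradiction. ∎

## Appendix D: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* If $v$ is uniform on the unit sphere of $\mathbb C^k$, then $|v_1|^2$ has the Beta$(1,k-1)$ law. Hence
$$c_k:=\mathbf E|v_1|=\prod_{j=1}^{k-1}\frac{2j}{2j+1},\qquad c_4=\frac{16}{35},\qquad c_8=\frac{2048}{6435}.$$

(i) Let $\xi$ be the Perron vector of $(|b_{pq}|)$. The matrix $\sigma_{pq}=|b_{pq}|\xi_q/(d_{\rm dom}\xi_p)$ is stochastic, and its entries are at most $H^2/n$. Put $O_{pq}=M_{b_{pq}}/|b_{pq}|$, and choose independent uniform unit vectors $v_q\in\mathbb C^8$.

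For unit $u$, the sum $\sum_q\sigma_{pq}|u^*O_{pq}v_q|$ has mean $c_8$ and is $1$-Lipschitz in $u$. Apply Hoeffding's inequality, with a union bound over $p$ and a fixed finite net of vectors $u$. For large $n$, some choice of the $v_q$ makes all these sums at least $c_8-\varepsilon$.

For each $p$, the sum is the support function of the compact convex set
$$\Big\{\sum_qz_{pq}\sigma_{pq}O_{pq}v_q:|z_{pq}|\le1\Big\}.$$
This set therefore contains $(c_8-\varepsilon)v_p$. For the corresponding $z$, the vector $(\xi_pv_p)$ is an eigenvector of $(z_{pq}M_{b_{pq}})$ with eigenvalue $(c_8-\varepsilon)d_{\rm dom}$.

(ii) Here $d_{\rm dom}=n$. Let $v=(e_0+\mathrm ie_1)/\sqrt2\in\mathbb C^8$. Right multiplication by $e_1$ is orthogonal and squares to $-\mathrm{Id}$. The map $b\mapsto M_bv$ is a real isometry from $\mathbb O$ onto its $(-\mathrm i)$-eigenspace, which has complex dimension $4$ and contains $v$. Repeating the argument of (i) in that space, with every $v_q=v$ and the $b_{pq}$ random, gives $d_*\ge(c_4-\varepsilon)n$ with probability tending to $1$.

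For the upper bound, take any unit $u,v\in\mathbb C^8$. The coefficient vector of $b\mapsto u^*M_bv$ has norm at most $|\operatorname{Re}v|+|\operatorname{Im}v|\le\sqrt2$. So $|u^*M_bv|^2$ is a nonnegative quadratic form in $b$, of rank at most $2$ and trace at most $2$. Rotation invariance and concavity give
$$\mathbf E|u^*M_bv|\le\mathbf E\sqrt{(b^0)^2+(b^1)^2}=c_4.$$

For unit $u,v\in\mathbb C^{8n}$, the sum $F(u,v)=\sum_{p,q}|u_p^*M_{b_{pq}}v_q|$ therefore has mean at most $c_4n$. By Hoeffding's inequality, it exceeds $(c_4+\varepsilon)n$ with probability at most $e^{-2\varepsilon^2n^2}$. Since $F$ is a seminorm in each argument, $\varepsilon$-nets of size $e^{O(n)}$ give
$$d_*\le\max F\le(c_4+\varepsilon)n/(1-2\varepsilon)$$
with probability tending to $1$. ∎

*Proof of Proposition 2.* We have $(xX+yY)^3=0$ for all complex $x,y$. Hence every matrix $\mathcal B(z)$ associated with (3) is nilpotent, and $\rho_*(\mathcal B)=0$. Lemma 1 gives the first claim.

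For the second, take $\tau_{21}=\tau_{31}=0$ and $w_2=w_3=y$, and restrict the states to the first column of $\mathbb R^{3\times3}$. On $[kT,(k+1)T)$, let the delayed times $t-\tau_{12}(t)$ and $t-\tau_{13}(t)$ be $kT$ and $(k-1)T$ for even $k$, and interchange them for odd $k$. The delays are at most $2T$.

As $T\to\infty$, the two-step map of $\big(y(kT),y((k-1)T),w_1(kT)\big)$, for even $k$, converges to a matrix with the same nonzero eigenvalues as
$$\begin{pmatrix}hY&hX\\ \mathrm{Id}&0\end{pmatrix}\begin{pmatrix}hX&hY\\ \mathrm{Id}&0\end{pmatrix}=h^2\begin{pmatrix}YX&Y^2\\0&0\end{pmatrix}+O(h).$$
Since $YX=\operatorname{diag}(0,1,-1)$, this product has spectral radius above $1$ for large $h$. Fix such an $h$ and take $T$ large. The two-step map then has an unbounded orbit. ∎
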